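# Counting the differences between two populations: residual spikes and operator monotone functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mariétan and Morgenthaler compare two large spiked covariance matrices through the generalized eigenvalues of two filtered estimators, and read each eigenvalue outside a residual zone as a true difference. This paper asks how many such eigenvalues one true difference can produce. For rotation-invariant noise, we show that the maximum is the least degree of a rational operator monotone function lying between two explicit curves.

For independent normal observations this degree is 1 or 2, and we determine which. For other noise spectra every degree occurs. There are also spectra for which the residual zone is correct under the null hypothesis, and yet a decrease of the covariance is reported as an increase.

## 1. Introduction

In the spike models of random matrix theory, signals are counted by counting isolated eigenvalues. A perturbation of order $r$ moves at most $r$ eigenvalues above the bulk (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2011). Two populations behave in the same way when they are compared through the Fisher matrix. Each true difference then yields at most one isolated eigenvalue, on the correct side of the bulk (Wang and Yao, 2017). That result needs independent observations and an invertible sample covariance matrix.

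Mariétan and Morgenthaler (2020a,b,c) remove both requirements by filtering the two sample covariance matrices before comparing them. The price is that isolated eigenvalues, called *residual spikes*, appear even for equal populations. They locate these spikes under the null hypothesis and attribute anything larger to a true difference. In the application of their third paper, the differences are counted in this way.

This paper investigates whether such a count is justified. The null distribution cannot tell us, because the filter is not linear. A difference of rank one can rotate all the spike directions and move the residual spikes with them. We determine the largest number of outliers that $r$ true differences can produce. We also give necessary and sufficient conditions for the sign of an outlier, and for the number of outliers, to be reliable. The spikes may be tied, undetectable, or divergent at unrelated rates.

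The probabilistic part builds on the one-sample formulas of Benaych-Georges and Nadakuditi (2011) and on the reduction to planes used by Donoho, Gavish and Johnstone (2018). The algebraic part belongs to the theory of monotone matrix functions (Löwner, 1934; Donoghue, 1974; Sparr, 1980). Testing monotonicity on rank-one perturbations with interlacing spectra is a known device, see Heinävaara (2019), and Bhatia, Friedland and Jain (2016) compute the inertia of Löwner matrices of powers. These works concern a single function. We need an inertia theorem for two different functions, which we have not found in the literature. We prove it by adapting Chebyshev's alternation argument (see Braess, 1986).

Section 2 introduces the statistic and states the results. Section 3 turns them into a counting procedure. The proofs are in Appendix A.

## 2. Test statistic

The two sample covariance matrices are of dimension $m\times m$ and have the form
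$$\hat\Sigma_X=P_X^{1/2}W_XP_X^{1/2},\qquad \hat\Sigma_Y=P_Y^{1/2}W_YP_Y^{1/2}.$$
We drop the subscript in statements that concern both samples. We write $A\succeq B$ when $A-B$ is positive semidefinite, and $n_+(A)$ for the number of positive eigenvalues of $A$. An event holds *with high probability* if its probability tends to 1 as $m\to\infty$.

**Assumption 2.1.**

1. $W_X$ and $W_Y$ are independent, positive semidefinite, and invariant in law under orthogonal conjugation.
2. In probability, the spectral distribution of $W$ converges to a non-random, compactly supported law $\mu\ne\delta_1$ with mean 1, and $\|W\|$ converges to the right end $b$ of its support. Moreover, $\int(b-x)^{-2}d\mu(x)=\infty$.
3. $P$ is non-random, $P\succeq I_m$, and $P-I_m$ has rank at most $k$, where $k$ is fixed. Otherwise $P_X$ and $P_Y$ depend on $m$ in an arbitrary way.

The integral condition holds when $\mu$ has a square-root edge or an atom at $b$.

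**Definition 2.1** (Mariétan and Morgenthaler, 2020c). Let $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ be the eigenvalues of $\hat\Sigma$ and $\hat u_1,\dots,\hat u_m$ its eigenvectors. The **filtered estimator** is
$$\hat{\hat\Sigma}=I_m+\sum_{s=1}^k(\hat{\hat\theta}_s-1)\hat u_s\hat u_s^t,\qquad
\frac1{\hat{\hat\theta}_s-1}=\frac1{m-k}\sum_{i>k}\frac{\hat\lambda_i}{\hat\lambda_s-\hat\lambda_i},$$
with $\hat{\hat\theta}_s=1$ if $\hat\lambda_s=\hat\lambda_{k+1}$.

Our statistic is
$$N(\lambda)=\text{number of eigenvalues of }\ \hat{\hat\Sigma}_X^{-1/2}\hat{\hat\Sigma}_Y\hat{\hat\Sigma}_X^{-1/2}\ \text{ larger than }\lambda .$$
We compare it with $n_+(P_Y-P_X)$, the number of **true differences** in the upward direction. Small eigenvalues are treated by exchanging $X$ and $Y$.

Put $M_j=\int x^jd\mu$. The upper end of the residual zone found by Mariétan and Morgenthaler is the number $\lambda^+>1$ with
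$$\lambda^++1/\lambda^+=M_{2,X}+M_{2,Y}.$$

To describe a spike of size $\theta=1+\ell$, let
$$T(z)=\int\frac{x}{z-x}\,d\mu(x)\quad(z>b),\qquad \ell_c=1/T(b+).$$
For $\ell>\ell_c$, define $\rho(\ell)$ by $T(\rho)=1/\ell$ and put
$$\alpha^2(\ell)=-\frac{1+\ell}{\ell^2\rho\,T'(\rho)}.$$
This is the limiting squared cosine between the true and the estimated direction. Put $\alpha^2(\ell)=0$ for $\ell\le\ell_c$, and
$$d(\ell)=\ell\,(1-\alpha^2(\ell)),\qquad \bar d=\sup_{\ell\ge0}d(\ell).$$
The function $d$ is continuous, nonnegative and bounded, with $d(\infty)=M_2-1$ (Lemma A.1).

**Definition 2.2.** For $\lambda>1+\bar d_Y$, let
$$f_\lambda(\ell)=\frac{\ell-d_Y(\ell)}{\lambda-1-d_Y(\ell)}-1,\qquad
h_\lambda(\ell)=\frac{\ell-d_X(\ell)}{1-1/\lambda+d_X(\ell)}.$$
The **corridor** at $\lambda$ is the set of functions $g$ with $f_\lambda\le g\le h_\lambda$ on $[0,\infty)$. Let $\mathcal R_q$ be the set of functions
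$$g(\ell)=\beta+\sum_{i=1}^q\frac{\omega_i\,\ell}{1+\sigma_i\ell},\qquad \beta\in\mathbb R,\ \omega_i\ge0,\ \sigma_i\ge0 .\tag{2.1}$$
The **degree** $q(\lambda)$ is the least $q$ for which the corridor meets $\mathcal R_q$. It is $\infty$ if there is no such $q$.

A function $g$ is *operator monotone* if $A\succeq B\succeq0$ implies $g(A)\succeq g(B)$ in every dimension. The functions (2.1) are the rational operator monotone functions of degree at most $q$.

### 2.1. Number of outliers under the alternative

A *fixed pair* has the form $P_X=(I_k+A)\oplus I_{m-k}$, $P_Y=(I_k+B)\oplus I_{m-k}$, where $A,B\succeq0$ do not depend on $m$.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds and that $\lambda>1+\bar d_Y$.*

1. *If $q(\lambda)<\infty$, then for every $\varepsilon>0$, with high probability,*
$$N(\lambda+\varepsilon)\le q(\lambda)\,n_+(P_Y-P_X).$$
2. *Suppose that the corridor contains an operator monotone function, as it does when $q(\lambda)<\infty$.*
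   - *If $P_Y\preceq P_X$, then for every $\varepsilon>0$, $N(\lambda+\varepsilon)=0$ with high probability.*
   - *Let $r\ge1$ and $1\le j\le q(\lambda)$ be integers. There are $\varepsilon>0$ and a fixed pair, with $k=jr$ and $P_Y-P_X\succeq0$ of rank $r$, for which $N(\lambda+\varepsilon)\ge jr$ with high probability.*
3. *Suppose that the corridor contains no operator monotone function. For every $j$ there are $\varepsilon>0$, an order $k$ and a fixed pair with $P_Y\preceq P_X$ for which $N(\lambda+\varepsilon)\ge j$ with high probability.*

Thus $r$ true differences produce at most $q(\lambda)r$ outliers, and this number is attained.

**Remark 2.1.** Since $f_\lambda$ is unbounded, $q(\lambda)\ge1$, with equality exactly when the corridor contains a straight line. Three statistical requirements therefore correspond to three classes of functions.

| For all perturbations, there are | if and only if the corridor contains |
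|---|---|
| no outliers when $P_Y=P_X$ | some function, that is, $f_\lambda\le h_\lambda$ |
| no outliers when $P_Y\preceq P_X$ | an operator monotone function |
| no more outliers than true differences | a straight line |

The first row follows from Theorem A.1 and agrees with formula (2.5) of Mariétan and Morgenthaler (2020a).

**Special case.** For independent normal observations, $\mu_X$ and $\mu_Y$ are Marčenko–Pastur laws with ratios $c_X=\lim m/n_X$ and $c_Y=\lim m/n_Y$.

**Theorem 2.2.** *For Marčenko–Pastur spectra, $\lambda^+>1+\bar d_Y$ and*
$$q(\lambda^+)=\begin{cases}2&\text{if }(\sqrt{c_X}-c_X)(\lambda^+-1-c_Y)>c_X+c_Xc_Y+c_Y^2,\\ 1&\text{otherwise.}\end{cases}$$
*If $c_X=c_Y=c$, the degree is 2 exactly when $(1-\sqrt c)\sqrt{c+2}>1+2c$, that is, when $c<0.0523\ldots$ As $c\to0$, the threshold $\lambda^\#=\inf\{\lambda:q(\lambda)=1\}$ satisfies*
$$\lambda^\#-1\sim\frac{1+\sqrt5}{2}\sqrt c,\qquad\text{whereas}\qquad\lambda^+-1\sim\sqrt{2c}.$$

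For normal data, an outlier above the zone therefore always signals a true increase. A difference can be counted twice, but no more, and this happens only when both samples are larger than the dimension.

### 2.2. Discussion

Neither conclusion extends to general spectra.

**Theorem 2.3.**

1. *For every integer $q\ge1$ there are spectra satisfying Assumption 2.1 such that $q(\lambda)=q$ for all $\lambda>\lambda^+$ close enough to $\lambda^+$.*
2. *Suppose that $2M_{3,X}\ge3M_{2,X}^2$ and that $\mu_Y$ is Marčenko–Pastur with $c_Y$ large enough. Then the corridor at $\lambda^+$ is not empty, but contains no operator monotone function.*

In both cases the residual zone is correct under the null hypothesis. In the first, one true difference can produce $q$ outliers. In the second, eigenvalues can appear above the zone although no direction has a larger variance in population $Y$. An example is $\mu_X=0.9\,\delta_{1/2}+0.1\,\delta_{11/2}$.

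**A valid threshold always exists.** As $\lambda$ grows, $(\lambda-1)f_\lambda$ decreases and $(\lambda-1)h_\lambda$ increases, so $q(\lambda)$ is non-increasing. Moreover,
$$f_\lambda(\ell)\le\frac{\ell}{\lambda-1-\bar d_Y}-1,\qquad h_\lambda(\ell)\ge\frac{\ell}{1-1/\lambda+\bar d_X}-1 .$$
Hence $q(\lambda)=1$ as soon as $\lambda+1/\lambda\ge2+\bar d_X+\bar d_Y$.

**Critical values.** The test of Mariétan and Morgenthaler uses a critical value that tends to $\lambda^+$. It therefore declares the excess outliers above to be significant, with high probability. Our upper bounds use a fixed margin $\varepsilon$. They do not describe the window of width $m^{-1/2}$ around $\lambda^+$.

## 3. An application

When the limiting spectra are known, Theorem 2.1 gives the following procedure.

1. Compute $d_X$ and $d_Y$.
2. Find $\lambda^\#$, the infimum of the $\lambda$ for which a line fits in the corridor. For each $\lambda$ this is a system of linear inequalities in two unknowns.
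3. Filter both matrices, using an upper bound $k$ on the orders, and report $N(\lambda^\#+\varepsilon)$.
4. Exchange $X$ and $Y$ and repeat.

With high probability, the two reported numbers do not exceed the numbers of true increases and true decreases. No threshold in $(1+\bar d_Y,\lambda^\#)$ gives this guarantee for all perturbations.

### 3.1. Analysis

We evaluate Theorem 2.2 for three normal designs simulated by Mariétan and Morgenthaler (2020c).

| $m$ | $n_X$ | $n_Y$ | $\lambda^+$ | $q(\lambda^+)$ |
|---|---|---|---|---|
| 1000 | 2000 | 500 | 4.27 | 1 |
| 100 | 1000 | 1000 | 1.56 | 1 |
| 100 | 2000 | 2000 | 1.37 | 2 |

For an explicit double count, take $c_X=c_Y=0.01$, $k=2$ and
$$P_X=\operatorname{diag}(1.1,\,11,\,1,\dots,1),\qquad P_Y=P_X+yy^t,\qquad y=(4,10,0,\dots,0)^t.\tag{3.1}$$
There is one true difference. Nevertheless, with high probability two eigenvalues exceed $\lambda^+$ by a fixed amount. This is checked in Section A.2.5.

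### 3.2. Conclusion

Calibrating the residual zone under the null hypothesis guarantees neither the sign nor the number of the outliers. Both are decided by the functions that fit in the corridor. For normal data the sign is always right, and the count is too large by at most a factor of two. For general spectra, the zone must be widened to $\lambda^\#$ before outliers are counted.

## Appendix A. Supplement

### A.1. Notations and auxiliary theorems

We write $f=f_\lambda$, $h=h_\lambda$ and
$$\kappa=\lambda-1,\qquad\kappa'=1-1/\lambda,\qquad\nu=\lambda+1/\lambda-2=\kappa-\kappa'=\kappa\kappa'.$$
At $\lambda^+$ we have $\nu=d_X(\infty)+d_Y(\infty)$. Expanding the definitions gives
$$(h-f)(\kappa'+d_X)(\kappa-d_Y)=(1+\ell)\nu-\ell(d_X+d_Y)+d_Xd_Y.\tag{A.1}$$

Let $\psi_\sigma(x)=x/(1+\sigma x)$. For $L>0$, let $\mathcal R_q(L)$ be the set of functions (2.1) on $[0,L]$, with the condition $\sigma_i\ge0$ relaxed to $\sigma_i>-1/L$.

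**Theorem A.1.** *Suppose that Assumption 2.1 holds and that $\lambda>1+\bar d_Y$. Put $K_\lambda=f_\lambda(P_Y-I)-h_\lambda(P_X-I)$. For every $\varepsilon>0$, with high probability,*
$$N(\lambda+\varepsilon)\le n_+(K_\lambda)\le N(\lambda-\varepsilon).$$

**Theorem A.2.** *Let $f$ and $h$ be any continuous functions on $[0,\infty)$. Consider the property*

(M) *in every dimension, $0\preceq B\preceq A$ implies $f(B)\preceq h(A)$.*

1. *If a member of $\mathcal R_q$ lies between $f$ and $h$, then $n_+(f(B)-h(A))\le q\,n_+(B-A)$ for all $A,B\succeq0$.*
2. *(M) holds if and only if an operator monotone function lies between $f$ and $h$.*
3. *If (M) holds and no member of $\mathcal R_q$ lies between $f$ and $h$, there are matrices $A\succeq0$ and $B=A+yy^t$ of size $q+1$ such that $f(B)-h(A)$ is positive definite.*

### A.2. Proof

#### A.2.1. Outline and proof of Theorem 2.1

Theorem A.1 removes the randomness, and Theorem A.2 solves the matrix problem that remains.

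The upper bounds in Theorem 2.1 follow from the first inequality of Theorem A.1 and parts 1 and 2 of Theorem A.2.

For the lower bound in part 2, apply Theorem A.2(3) with $q=j-1$ and take the direct sum of $r$ copies. For part 3, take the direct sum of $j$ copies of a pair violating (M). For a fixed pair, continuity in $\lambda$ gives $n_+(K_{\lambda+2\varepsilon})\ge n_+(K_\lambda)$ when $\varepsilon$ is small. By Theorem A.1, $N(\lambda+\varepsilon)\ge n_+(K_{\lambda+2\varepsilon})$ with high probability. ∎

#### A.2.2. Prerequisite lemmas

For $0\le\tau<1/b$, put
$$R_\tau(x)=\frac1{1-\tau x},\qquad J_1(\tau)=\int xR_\tau\,d\mu,\qquad J_2(\tau)=\int xR_\tau^2\,d\mu .$$

**Lemma A.1.** *For $\ell>\ell_c$ and $\tau=1/\rho(\ell)$,*
$$\ell=\frac1{\tau J_1},\qquad\frac{\ell-d(\ell)}{1+\ell}=\frac{J_1}{J_2},\qquad d(\ell)=\frac{\int x^2R_\tau^2\,d\mu-J_1^2}{J_1J_2}.\tag{A.2}$$
*The function $d$ is continuous, $0\le d(\ell)\le\ell$, and as $\ell\to\infty$,*
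$$d(\ell)=M_2-1+\frac{2M_3-3M_2^2+M_2}{\ell}+O(\ell^{-2}).\tag{A.3}$$

*Proof.* We have $J_1=\rho T(\rho)$ and $J_2=-\rho^2T'(\rho)$, which gives the first two identities. The third follows from
$$\int x^2R_\tau^2\,d\mu=(J_2-J_1)/\tau=\ell J_1(J_2-J_1).$$
Its numerator is a variance, so $0\le d\le\ell$. Expansion at $\tau=0$ gives (A.3).

For continuity at $\ell_c$ we need $\ell-d(\ell)\to0$ as $\ell\downarrow\ell_c$. This is clear if $\ell_c=0$. Otherwise it follows from $|T'(b+)|=\infty$. ∎

The next lemma is deterministic. Let $P=I+\sum_{i\le k}\ell_iu_iu_i^t$, where $U=(u_1,\dots,u_k)$ has orthonormal columns and $\ell_1\ge\dots\ge\ell_k\ge0$. Write $\xi^\perp=(I-UU^t)\xi$.

**Lemma A.2.** *Suppose that the spectral distribution of $W$ tends to $\mu$, that $\|W\|\to b$, and that*
$$U^tG(W)U\to\Big(\int G\,d\mu\Big)I_k\quad\text{for every continuous }G.\tag{A.4}$$
*Suppose that $\ell_i\to\ell_i^*\in[0,\infty]$, and let $j$ be the number of $i$ with $\ell_i^*>\ell_c$. Along a subsequence, $\hat{\hat\Sigma}=I+\sum_{i\le k}\xi_i\xi_i^t$, where*
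$$P^{-1/2}\xi_i=\sqrt{\frac{a_i}{1+\ell_i}}\;u_i+\xi_i^\perp+o(1),$$
*and the Gram matrix of the $\xi_i^\perp$ is $\operatorname{diag}(d_1,\dots,d_k)+o(1)$. For $i\le j$, $d_i=d(\ell_i)$ and $a_i=\ell_i-d_i$. For $i>j$, $d_i\in[0,\ell_c]$ and $a_i=0$.*

*Proof.* Put $v_i=W^{1/2}u_i$. By (A.4) these vectors are asymptotically orthonormal. The matrix
$$S=W^{1/2}PW^{1/2}=W+\sum_i\ell_iv_iv_i^t$$
has eigenvalues $\hat\lambda_s$. By interlacing, $\liminf\hat\lambda_k\ge b$, $\hat\lambda_{k+1}\le\|W\|$, and the empirical law of $(\hat\lambda_i)_{i>k}$ tends to $\mu$.

For $s\le k$, the vectors $x_s=\hat\lambda_s^{-1/2}W^{1/2}P^{1/2}\hat u_s$ are orthonormal eigenvectors of $S$, and
$$P^{-1/2}\hat u_s=\hat\lambda_s^{-1/2}W^{1/2}x_s.\tag{A.5}$$

Pass to a subsequence on which $1/\hat\lambda_s\to\tau_s\in[0,1/b]$, and put $\hat\ell_s=\hat{\hat\theta}_s-1$. If $\tau_s<1/b$, Definition 2.1 gives $\hat\ell_s/\hat\lambda_s\to1/J_1(\tau_s)$. If $\tau_s=1/b$, then $\liminf1/\hat\ell_s\ge T(z)$ for every $z>b$, so $\limsup\hat\ell_s\le\ell_c$.

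*Isolated eigenvalues.* For $i\le j$, let $\tau_i^*=1/\rho(\ell_i^*)$, which is 0 if $\ell_i^*=\infty$. Put
$$\tilde x_i=J_2(\tau_i^*)^{-1/2}R_{\tau_i^*}(W)v_i .$$
These vectors are asymptotically orthonormal by (A.4).

Let $\tau_s<1/b$. The eigenvector equation reads
$$(I-W/\hat\lambda_s)x_s=\sum_i\gamma_iv_i,\qquad\gamma_i=\ell_i\langle v_i,x_s\rangle/\hat\lambda_s .$$
Thus the $\gamma_i$ are bounded and $x_s=\sum_i\gamma_iR_{\tau_s}(W)v_i+o(1)$. Taking the product with $v_i$ gives $\langle v_i,x_s\rangle=J_1(\tau_s)\gamma_i+o(1)$.

If $\gamma_i$ does not tend to 0, it follows that $\hat\lambda_s/\ell_i\to J_1(\tau_s)$ along a subsequence. By (A.2) this forces $i\le j$ and $\tau_i^*=\tau_s$. Hence $x_s$ is within $o(1)$ of the span of the $\tilde x_i$ with $\tau_i^*=\tau_s$. In particular,
$$\#\{s:\tau_s=\tau\}\le\#\{i\le j:\tau_i^*=\tau\}\qquad(\tau<1/b).\tag{A.6}$$

If $j\ge1$, choose $\ell'\in(\ell_c,\ell_j^*)$ and put $\tau'=1/\rho(\ell')$. For large $m$ we have $S\succeq W+\ell'\sum_{i\le j}v_iv_i^t$. By (A.4), the $j$ asymptotically orthogonal vectors $R_{\tau'}(W)v_i$ satisfy the eigenvector equation of the latter matrix up to $o(1)$, with eigenvalue $\rho(\ell')$. So $\liminf\hat\lambda_j\ge\rho(\ell')>b$, and all the inequalities (A.6) are equalities.

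There is therefore an orthogonal matrix $O$, mixing only indices with the same $\tau_s$, such that
$$(x_1,\dots,x_j)O=(\tilde x_1,\dots,\tilde x_j)+o(1).$$
Define $(\xi_1,\dots,\xi_j)=(\hat\ell_1^{1/2}\hat u_1,\dots,\hat\ell_j^{1/2}\hat u_j)O$. By (A.5),
$$P^{-1/2}\xi_i=\big(J_1(\tau_i^*)J_2(\tau_i^*)\big)^{-1/2}\,WR_{\tau_i^*}(W)u_i+o(1).\tag{A.7}$$
Together with (A.4) and (A.2), this proves the assertions for $i\le j$.

*Eigenvalues at the edge.* For $s>j$ we have $\hat\lambda_s\to b$. Put $\xi_s=\hat\ell_s^{1/2}\hat u_s$ and $d_s=\min(\hat\ell_s,\ell_c)$. If $\ell_c=0$, then $\xi_s\to0$ and we are done. Otherwise $\mu$ has no atom at $b$.

Write $(\hat\lambda_s-W)x_s=\sum_i\gamma_iv_i$, with a bounded vector $\gamma$. For fixed $z>b$ and large $m$,
$$\|(z-W)^{-1}(\hat\lambda_s-W)\|\le1 .$$
With (A.4), this gives $\limsup|\gamma|^2\,|T'(z)|\le1$. Letting $z\downarrow b$ shows that $\gamma\to0$. Thus $(b-W)x_s\to0$, and $G(W)x_s=G(b)x_s+o(1)$ for every continuous $G$.

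Choosing $G(b)=1$ with $\int G^2d\mu$ arbitrarily small gives $\langle u_i,x_s\rangle\to0$. Then $\langle G(W)u_i,x_s\rangle\to0$ for every continuous $G$. So $x_s$ is asymptotically orthogonal to the $u_i$ and to the vectors (A.7). Finally, (A.5) gives $P^{-1/2}\xi_s=\sqrt{d_s}\,x_s+o(1)$. ∎

**Lemma A.3.**

1. *If $I+\sigma A$ and $I+\sigma B$ are positive definite, then $\psi_\sigma(B)-\psi_\sigma(A)$ and $B-A$ have the same inertia.*
2. *If $x_0<x_0'<\dots<x_p<x_p'$, there is a vector $y$ such that $\operatorname{diag}(x_i)+yy^t$ has eigenvalues $x_i'$.*
3. *A sequence in $\mathcal R_q(L)$ that is bounded at $0$ and $L$ has a subsequence converging on $(0,L)$ to a member of $\mathcal R_q(L)$.*
4. *A sequence $g_n\in\mathcal R_q(L_n)$ with $L_n\to\infty$ that is bounded at $0$ and $1$ has a subsequence converging on $(0,\infty)$ to a member of $\mathcal R_q$.*

*Proof.* (1) Let $\sigma\ne0$. Write $I+\sigma A=CC^t$ and $I+\sigma B=C\Lambda C^t$, with $\Lambda$ positive diagonal. The two differences are congruent to $(I-\Lambda^{-1})/\sigma$ and $(\Lambda-I)/\sigma$.

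(2) By interlacing, the residues of $\prod_i(z-x_i')/(z-x_i)$ are negative. So this product equals $1-\sum_iy_i^2/(z-x_i)$ for a real vector $y$.

(3) Write each term as a multiple of $\psi_\sigma/\psi_\sigma(L)$. The coefficients are nonnegative with sum $g(L)-g(0)$, so they are bounded. Extract a subsequence on which they converge, $g(0)$ converges, and each $\sigma_i$ converges in $[-1/L,\infty]$. A term whose $\sigma_i$ tends to an endpoint tends to a constant on $(0,L)$.

(4) Argue in the same way with $\psi_\sigma/\psi_\sigma(1)$. The limits of the $\sigma_i$ now lie in $[0,\infty]$. ∎

#### A.2.3. Dimension reduction: proof of Theorem A.1

*Probabilistic input.* Given the spectrum of $W$, the matrix $U^tG(W)U$ has mean $m^{-1}\operatorname{tr}G(W)\,I_k$, and its entries have variance $O(\|G(W)\|^2/m)$. So (A.4) holds in probability.

Let $E$ be the span of the columns of $U_X$ and $U_Y$. Let $\mathcal N_X$ be the image under $I-U_XU_X^t$ of the range of $\hat{\hat\Sigma}_X-I$, and define $\mathcal N_Y$ in the same way. The space $\mathcal N_X$ has dimension at most $k$, and its law is invariant under the orthogonal maps that fix the columns of $U_X$. Its projector therefore has expectation at most $\frac k{m-k}I$. The same holds for $\mathcal N_Y$, which is independent of $\mathcal N_X$. Hence $E$, $\mathcal N_X$ and $\mathcal N_Y$ are asymptotically orthogonal, in probability.

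Every subsequence has a further subsequence on which all these convergences are almost sure. For (A.4), use a countable dense family of functions $G$. Fix such an outcome, and suppose that the conclusion fails for infinitely many $m$. Among these $m$, extract a subsequence on which Lemma A.2 applies to both samples. We show that the conclusion holds eventually on this subsequence, which is a contradiction.

*An exact model.* The vectors $\xi_i^\perp$ of the two samples lie in $\mathcal N_X$ and $\mathcal N_Y$, so their joint Gram matrix is asymptotically diagonal. Project them on $E^\perp$ and take a polar decomposition. This yields $2k$ orthonormal vectors $w_{X,i},w_{Y,i}\in E^\perp$ with $\xi_i^\perp=\sqrt{d_i}\,w_i+o(1)$.

For the indices $i\le j$ of each sample, we have
$$a_{X,i}=h(\ell_{X,i})(\kappa'+d_{X,i}),\qquad a_{Y,i}=\big(f(\ell_{Y,i})+1\big)(\kappa-d_{Y,i}).\tag{A.8}$$
Redefine the remaining $a_i$ by the same formulas. The new values are nonnegative and tend to 0, because $h$ and $f+1$ are continuous and vanish on $[0,\ell_{c,X}]$ and $[0,\ell_{c,Y}]$, respectively. Put
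$$\tilde\Sigma=I+\sum_{i\le k}\tilde\xi_i\tilde\xi_i^t,\qquad\tilde\xi_i=\sqrt{a_i}\,u_i+\sqrt{d_i}\,w_i .$$
By Lemma A.2, $P^{-1/2}(\hat{\hat\Sigma}-\tilde\Sigma)P^{-1/2}\to0$ in norm.

The matrix $P^{-1/2}\tilde\Sigma P^{-1/2}$ is the identity on the orthogonal complement of the planes spanned by $u_i,w_i$. On such a plane it is bounded and has determinant $(1+a_i+d_i)/(1+\ell_i)$. This equals 1 for $i\le j$ and is bounded away from 0 for $i>j$. Therefore
$$(1-o(1))\tilde\Sigma\preceq\hat{\hat\Sigma}\preceq(1+o(1))\tilde\Sigma .$$
Since $N(\lambda)=n_+(\hat{\hat\Sigma}_Y-\lambda\hat{\hat\Sigma}_X)$, we get, for large $m$,
$$N(\lambda+\varepsilon)\le n_+(\tilde\Sigma_Y-\lambda\tilde\Sigma_X)\le N(\lambda-\varepsilon).$$

*Elimination of the noise directions.* The block of $\tilde\Sigma_Y-\lambda\tilde\Sigma_X$ on the span of the $w$'s is diagonal. Its entries $-(\kappa-d_{Y,i})$ and $-\lambda(\kappa'+d_{X,i})$ are negative. So $n_+$ is that of the Schur complement, which is
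$$\kappa\Big(-I+\sum_i\frac{a_{Y,i}}{\kappa-d_{Y,i}}u_{Y,i}u_{Y,i}^t-\sum_i\frac{a_{X,i}}{\kappa'+d_{X,i}}u_{X,i}u_{X,i}^t\Big).$$
By (A.8), this is $\kappa K_\lambda$ restricted to the orthogonal complement of the $w$'s. On their span, $K_\lambda=-I$. Hence $n_+(\tilde\Sigma_Y-\lambda\tilde\Sigma_X)=n_+(K_\lambda)$. ∎

#### A.2.4. Alternation: proof of Theorem A.2

If $f\le g\le h$, then $f(B)-h(A)\preceq g(B)-g(A)$. Part 1 follows from Lemma A.3(1) and the subadditivity of $n_+$. The "if" direction of part 2 is immediate.

From now on assume (M), so that in particular $f\le h$. Fix $q\ge0$ and $L>0$, and put
$$\eta(g)=\max_{[0,L]}\max(f-g,\ g-h).$$
By Lemma A.3(3) and continuity, some $g\in\mathcal R_q(L)$ minimizes this quantity. Write $\eta=\eta(g)$.

**Claim.** *If $\eta>0$, there are $x_0<x_0'<\dots<x_q<x_q'$ in $[0,L]$ with $g(x_i)=h(x_i)+\eta$ and $g(x_i')=f(x_i')-\eta$.*

The sets $C^+=\{g=h+\eta\}$ and $C^-=\{g=f-\eta\}$ are compact and disjoint. Let $n$ be the greatest length of an increasing sequence that alternates between them. There is a polynomial $\pi$ of degree $n-1$, with all its roots in $(0,L)$, that is negative on $C^+$ and positive on $C^-$. If $g$ could be moved inside $\mathcal R_q(L)$ with initial velocity equal to $\pi$ times a positive function, then $\eta$ would decrease. So no such motion exists.

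Write $g=\beta+\sum_{i=1}^p\omega_i\psi_{\sigma_i}$, with $p\le q$, $\omega_i>0$ and distinct $\sigma_i$. Put $Q(x)=\prod_i(1+\sigma_ix)$.

(a) *We have $n\ge2p+2$.* Varying $\beta$, $\omega_i$ and $\sigma_i$ produces every velocity in the span of $1$, $\psi_{\sigma_i}$ and $\psi_{\sigma_i}^2$. These $2p+1$ functions are independent, as one sees from their poles, counting a pole at infinity when $\sigma_i=0$. Each is a polynomial of degree at most $2p$ divided by $Q^2$, so they span all such quotients. If $n\le2p+1$, the velocity $\pi/Q^2$ would be available.

(b) *No alternating sequence of length $2p+2$ starts in $C^-$.* Otherwise Lemma A.3(2) gives matrices $B$ and $A=B+yy^t$ of size $p+1$, with spectra in $C^-$ and $C^+$, respectively. Then
$$f(B)-h(A)=g(B)-g(A)+2\eta I.\tag{A.9}$$
By Lemma A.3(1), $g(B)-g(A)$ has rank at most $p$. So (A.9) has the eigenvalue $2\eta>0$, which contradicts (M).

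It follows that $n=2p+2$ and that the leftmost point of $C^+\cup C^-$ lies in $C^+$. In particular, $\pi<0$ on $(-\infty,0]$.

(c) *We have $p=q$.* Otherwise we may add a term $\omega\psi_\sigma$, with $\omega\ge0$ and a new value $\sigma>0$. By the dimension count of (a),
$$\frac{\pi}{(1+\sigma x)Q^2}=\omega\psi_\sigma+(\text{a velocity from (a)})$$
for some real $\omega$. Multiplying by $1+\sigma x$ and setting $x=-1/\sigma$ gives
$$\omega=-\sigma\,\pi(-1/\sigma)/Q(-1/\sigma)^2>0 .$$
So this velocity would be available, a contradiction. The claim is proved.

*Part 3.* By Lemma A.3(4) and continuity, $\eta>0$ for some $L$. Take the points of the claim. Let $A=\operatorname{diag}(x_i)$, and let $B=A+yy^t$ have eigenvalues $x_i'$. Then (A.9) holds, and $g(B)\succeq g(A)$ by Lemma A.3(1). Thus $f(B)-h(A)\succeq2\eta I$.

*Part 2.* If $\eta>0$, some pair in the claim has $x_i'-x_i\le L/(q+1)$. Since $g$ is non-decreasing and $f\le h$,
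$$2\eta\le f(x_i')-h(x_i)\le h(x_i')-h(x_i).$$
By uniform continuity, for each integer $L$ there are $q$ and $g_L\in\mathcal R_q(L)$ with $\eta(g_L)\le1/L$. By Helly's selection theorem, a subsequence of $(g_L)$ converges pointwise on $[0,\infty)$. The limit lies between $f$ and $h$. It is operator monotone, because $g_L$ preserves the order of matrices with spectra in $[0,L]$. ∎

#### A.2.5. Marčenko–Pastur spectra: proof of Theorem 2.2

Here $\ell_c=\sqrt c$ and $\rho(\ell)=(1+\ell)(1+c/\ell)$. Hence
$$d(\ell)=\min(\ell,D(\ell)),\qquad D(\ell)=\frac{c(1+\ell)}{\ell+c},\qquad\bar d=\max(\sqrt c,c).$$
At $\lambda^+$ we have $\kappa^2=(c_X+c_Y)(1+\kappa)$, so $\kappa>\bar d_Y$.

For any $\lambda>1+\bar d_Y$, put
$$\Delta_X=\kappa'+c_X,\quad\Delta_Y=\kappa-c_Y,\quad p_X=\frac{c_X(1+\kappa')}{\Delta_X},\quad p_Y=\frac{c_Y(\kappa-1)}{\Delta_Y}.$$
Then
$$h=\frac{\ell-\varphi_X}{\Delta_X},\qquad f=\frac{\ell-\varphi_Y}{\Delta_Y}-1,\qquad
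\varphi(\ell)=\begin{cases}\ell,&\ell\le\sqrt c,\\[2pt] \dfrac{p\ell+c}{\ell+p},&\ell\ge\sqrt c.\end{cases}$$
On $[\sqrt c,\infty)$, the function $\varphi$ moves monotonically from $\sqrt c$ to $p$.

*A function in the corridor.* Let $\lambda=\lambda^+$, so that $\Delta_X=\Delta_Y=\Delta$. Put
$$g=\frac{\ell-D_X}{\kappa'+D_X}=\frac1\Delta\Big(\ell-p_X-\frac{c_X-p_X^2}{\ell+p_X}\Big).$$
Since $D_X\ge d_X$, we have $g\le h$. Identity (A.1) remains true with $(g,D_X)$ in place of $(h,d_X)$. Its right side is then nonnegative, because $\ell D(\ell)\le c(1+\ell)$ and $\nu=c_X+c_Y$. Hence $f\le g\le h$. If $p_X\le\sqrt{c_X}$, then $g\in\mathcal R_2$.

*Lines.* A line in the corridor must have slope $1/\Delta$. So one exists if and only if $\sup\varphi_X\le\Delta+\inf\varphi_Y$, that is,
$$\max(\sqrt{c_X},p_X)\le\Delta+\min(0,p_Y).$$
Three of these four inequalities always hold. Letting $\ell\to\infty$ in $f\le h$ gives $p_X\le\Delta+p_Y$. Also $\kappa'^2=\nu(1-\kappa')\ge c_X(1-\kappa')$, so $\Delta^2\ge c_X(1+\kappa')$. This gives $\Delta\ge p_X$ and $\Delta\ge\sqrt{c_X}$.

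Thus $q(\lambda^+)=1$ if and only if $\sqrt{c_X}\le\Delta+p_Y$. When this fails, $p_X<\sqrt{c_X}$, and so $q(\lambda^+)=2$. From $(\Delta+c_Y)(\Delta-c_X)=c_X+c_Y$ we obtain
$$\Delta(\Delta+p_Y)=c_X\Delta+c_X+c_Xc_Y+c_Y^2,$$
which yields the stated criterion. For $c_X=c_Y=c$, substitute $\Delta=\sqrt{c(c+2)}$.

*The limit $c\to0$.* Let $c_X=c_Y=c$ and $\lambda=1+x\sqrt c$, with $x>\sqrt2$ fixed. For small $c$ we have $\Delta_Y>\Delta_X$. After division by $\sqrt c$, the numbers $\Delta_X,\Delta_Y,p_X,p_Y$ tend to $x,x,1/x,-1/x$.

If $x-1/x>1$, then for small $c$ we have $\varphi_X\le\sqrt c\le\Delta_Y+\varphi_Y$. So the line $(\ell-\sqrt c)/\Delta_Y$ lies in the corridor.

Conversely, a line below $h$ is at most $(\ell-\sqrt c)/\Delta_X$ for $\ell\ge\sqrt c$. At $\ell=t\sqrt c$ with $t>1$,
$$f(\ell)-\frac{\ell-\sqrt c}{\Delta_X}\longrightarrow\frac{t^2-1}{xt-1}-1-\frac{t-1}x .$$
As $t\to\infty$, this tends to $x^{-2}+x^{-1}-1$, which is positive if $x-1/x<1$. In that case no line fits for small $c$. The equation $x-1/x=1$ gives $x=(1+\sqrt5)/2$. ∎

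*Verification of (3.1).* Here $\Delta\approx0.14177$, $p_X\approx0.07983$ and $p_Y\approx-0.05983$. On the first two coordinates, $A=\operatorname{diag}(0.1,10)$ and $B=A+yy^t\succeq I$. We have
$$\varphi_X(A)\succeq\operatorname{diag}(0.1,\,0.079),\qquad\varphi_Y(B)+\Delta I\preceq(\varphi_Y(1)+\Delta)I\preceq0.089\,I .$$
Therefore
$$\Delta\,(f(B)-h(A))\succeq yy^t+\operatorname{diag}(0.011,-0.010),$$
which is positive definite. The argument of Section A.2.1 gives two outliers.

#### A.2.6. Other spectra: proof of Theorem 2.3

*A family of spectra.* We use the following consequence of the free multiplicative Lévy–Khintchine theorem (Bercovici and Voiculescu, 1992, 1993). Let $H$ be analytic off the real axis and near $[-1,0]$. Suppose that $H(\bar t)=\overline{H(t)}$, that $H(0)=0$, and that $\operatorname{Im}H\ge0$ on the upper half-plane. Then $e^{-H}$ is the $S$-transform of a compactly supported law on $[0,\infty)$ with mean 1. In our notation,
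$$\rho(\ell)=(1+\ell)e^{H(1/\ell)}\quad\text{for large }\ell.\tag{A.10}$$

Apply this with $H'(t)=\sum_jC_j/(1-z_jt)$, where $C_j>0$ and $z_j>-1$. The right side of (A.10) then satisfies
$$(1+\ell)\frac{\rho'}{\rho}=1-\frac{D(\ell)}{\ell},\qquad D(\ell)=(1+\ell)\sum_j\frac{C_j}{\ell-z_j}.\tag{A.11}$$
To the right of $0$ and of all the $z_j$, the function $D$ is decreasing and has a unique fixed point $\ell_0$. Thus $\rho'>0$ on $(\ell_0,\infty)$ and $\rho'(\ell_0)=0$.

Inverting (A.10) continues $T$ analytically to $(\rho(\ell_0),\infty)$, with $|T'|\to\infty$ at the left end. Hence $b=\rho(\ell_0)$ and $\ell_c=\ell_0$, and the integral condition of Assumption 2.1 holds. Differentiating $T(\rho)=1/\ell$ gives $\alpha^2=(1+\ell)\rho'/\rho$. So $d=D$ on $[\ell_0,\infty)$ and $\bar d=\ell_0$. A matrix $W$ with this limit is obtained by a Haar rotation of a diagonal matrix of quantiles.

*Part 1.* Fix $\lambda_0>1$, with corresponding $\kappa,\kappa'$. Choose $0<s_1<\dots<s_q<\kappa'$ and $r_i>0$ with $\sum_ir_i/(1-s_i)=\kappa$. Put
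$$F(\ell)=\sum_{i=1}^q\frac{r_i}{\ell+s_i},\qquad g=\frac1F-1,\qquad D_X=(\ell+\kappa')F-\kappa',\qquad D_Y=\kappa-\frac{\ell-\kappa}{g}.$$
The function $F$ has $q-1$ zeros. They are negative, and $F'<0$ at each of them. Since $g$ also grows linearly, $g\in\mathcal R_q\setminus\mathcal R_{q-1}$. Moreover, $g>-1$ on $[0,\infty)$.

Both $D_X$ and $D_Y$ are bounded at infinity. Both vanish at $-1$, because $F(-1)=-\kappa$. Their poles are as follows.

- The poles of $D_X/(1+\ell)$ are the $-s_i$, with residues $r_i(\kappa'-s_i)/(1-s_i)>0$.
- The poles of $D_Y/(1+\ell)$ are the $q$ solutions $z_j$ of $F=1$. They lie in $(-s_q,\kappa)$, because $\kappa+s_i>\kappa(1-s_i)$ implies $F(\kappa)<1$. The residues are $(\kappa-z_j)/((1+z_j)g'(z_j))>0$.

So $D_X$ and $D_Y$ have the form (A.11) and define spectra $\mu_X,\mu_Y$. We have $D_X(\infty)+D_Y(\infty)=\kappa-\kappa'$, so $\lambda^+=\lambda_0$. Also $D_Y(\kappa)=\kappa$, so $1+\bar d_Y=\lambda_0$.

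At $\lambda_0$, the formulas of Definition 2.2 give $h=\max(g,0)$ on $[0,\infty)$ and $f=g$ on $(\kappa,\infty)$. For $\lambda>\lambda_0$, we have $f_\lambda=-1$ on $[0,\kappa]$. By the monotonicity noted in Section 2.2, the function $\kappa g/(\lambda-1)$ lies in the corridor for every $\lambda>\lambda_0$. Hence $q(\lambda)\le q$.

Suppose that $q(\lambda_n)\le q-1$ along a sequence $\lambda_n\downarrow\lambda_0$. By Lemma A.3(4), some member of $\mathcal R_{q-1}$ would equal $g$ on $(\kappa,\infty)$. This is impossible.

*Part 2.* By (A.3), the number $\Gamma=\sup_\ell\ell\,(d_X(\ell)-d_X(\infty))$ is finite. Let $c_Y\ge\max(1,\Gamma)$ and $\lambda=\lambda^+$. Then $\bar d_Y=c_Y<\kappa$. The right side of (A.1) is at least $c_Y-\Gamma\ge0$, so $f\le h$.

Suppose that an operator monotone $g$ lies in the corridor. Such a function is concave on $(0,\infty)$ (Bhatia, 1997, Chapter V). It satisfies $g(0+)\ge f(0)=-1$ and $g(\ell)/\ell\to1/\Delta$, where $\Delta=\kappa'+d_X(\infty)$. Hence
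$$h(\ell)\ge g(\ell)\ge\ell/\Delta-1 .$$
Since $h+1=(\ell+\kappa')/(\kappa'+d_X)$, this means that
$$\ell\,(d_X(\ell)-d_X(\infty))\le\kappa'\Delta<M_{2,X}\qquad\text{for all }\ell .$$
By (A.3), the left side tends to $2M_{3,X}-3M_{2,X}^2+M_{2,X}\ge M_{2,X}$, a contradiction. ∎
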